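# Doubly Exponential Limits on the Estimation-Error Gain of Near-Optimal Distributed MPC with Limited Data Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized distributed model predictive control (DMPC) requires the agents to agree on a quantization interval. Yang, Wang, Manzie and Pu set this interval from global state estimates with error at most $e$, and their sub-optimality bound contains a term $\gamma e$. We ask how small $\gamma$ can be for arbitrary controllers that send $T$ bits per link and time step. The setting is a fixed network of linear agents with local constraints, a coupled quadratic cost, and an initial state that is not shared in advance. If the plans must have small relative error, and the optimal plan depends on a state across a minimum cut of size $\lambda$, the least gain is $2^{-2^{(\lambda+o(1))T}}$. For closed-loop cost within a given factor of optimal, we find the exponent for all but countably many factors, allowing shared randomness and a fixed failure probability. When agents measure only their own states, we also find the threshold factor above which a finite rate permits $\gamma=0$. In a two-vehicle formation, the deterministic threshold can be arbitrarily large and is attained with no communication at all.

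## I. Introduction

A finite-bit message is useful only if its receiver knows the scale on which to read it. Distributed optimization with progressive quantization [2] therefore starts from a known bound on the initial error. Yang, Wang, Manzie and Pu [1] bring this method into closed loop by updating the quantization intervals from estimates of the global state. Their analysis bounds the sub-optimality by terms proportional to the state and to the estimation error bound $e$. The certified gain on $e$ does not tend to zero as the data rate grows, and they leave the conservatism due to $e$ for future work.

The dynamics and constraints in [1] are local, so stability alone needs no communication. Communication buys closeness to the centralized optimum. We therefore ask how far the gain on $e$ can be reduced while that closeness is kept.

Classical bit lower bounds for distributed optimization [3] concern absolute accuracy on a known range. Unknown scales have been studied for a single sensor-to-controller link. There, logarithmic [4] and zooming [5] quantizers stabilize, and input-to-state stability is possible at a finite rate [6]. Martins [7] showed that a finite $\ell_p$ gain is impossible at any finite rate for an unstable plant. The closest work is by Malik, Kostina and Hassibi [8]. For a scalar plant, they show that a stringent initial-state $H_\infty$ bound needs about $\log\log$ of the dynamic range in bits, and they match this at high rates.

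In a network, the receivers hold states of their own, can reply, can use several routes, and can act alone while they wait. These features determine the answer. Our contributions, for a fixed plant and an unshared initial state, are as follows.

- **Plan accuracy (Theorem 1).** Under a coupling condition and for small relative error, the least gain satisfies $\log\log(1/\gamma)=\lambda T+O(\sqrt T)$, where $\lambda$ is a minimum cut. A deterministic, exponentially stabilizing DMPC scheme attains this without using the estimates.
- **Closed-loop cost (Theorem 2).** With shared randomness and a fixed confidence level, the exponent is an integer-valued staircase in the permitted cost ratio. Its steps are given by explicit linear-quadratic problems.
- **Removing $e$ (Theorem 3).** When agents measure only their own states, we find the threshold ratios above which $\gamma=0$ is possible at a finite rate, with and without randomness.

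Counting on a logarithmic scale is the idea behind [7], [8]. We also borrow network coding [9], [10], the cut-and-paste and fingerprinting arguments of communication complexity [11], and signalling through small input perturbations [12].

## II. Preliminaries

Logarithms have base 2, and
$$E(s):=2^{-2^{s}}.$$
The agents $\mathcal M=\{1,\dots,M\}$ communicate over a connected undirected graph with edge set $\mathcal E$. For a stacked vector or trajectory $X$ and $S\subseteq\mathcal M$, we obtain $X_S$ by setting the blocks outside $S$ to zero. The set of nonzero blocks is $\operatorname{supp}X$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the problem data, on $e$ and on the accuracy parameters, but not on $T$ or the current state. In products such as $c\eta$, the constant is independent of the small parameter.

A *broadcast* sends a message to all agents along a spanning tree. If every agent broadcasts $h$ bits, each link carries at most $Mh$ bits in each direction.

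**Lemma 1 ([9], [10]).** *Consider a finite acyclic network with one source, whose arcs each carry one symbol of a finite field. Suppose the field has more elements than there are sinks, and the maximum flow to each sink is at least $h$. Then some code delivers the same $h$ source symbols to every sink.*

## III. DMPC with Limited Data Rates

### A. DMPC with Coupled Costs

The agents obey
$$x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t},\qquad (x_{i,t},u_{i,t})\in\mathcal C_{x,i}\times\mathcal C_{u,i},$$
with $(A_i,B_i)$ controllable. The stacked state and input are $X_t$ and $U_t$. The stage cost is $l(X,U)=X^\top QX+U^\top RU$, with $Q,R\succ0$.

A *plan* $z$ consists of predicted states and inputs over a horizon $N\ge1$. The DMPC problem minimizes
$$f(z)=\sum_{\tau=0}^{N-1}l(X(\tau),U(\tau))+X(N)^\top PX(N)$$
subject to $X(0)=X$, the dynamics, the constraints, and $x_i(N)\in\mathcal C_{f,i}$. Here $P=\operatorname{blkdiag}(P_i)\succ0$.

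**Assumption 1.** The sets $\mathcal C_{u,i}$ and $\mathcal C_{f,i}\subseteq\mathcal C_{x,i}$ are convex and compact, with the origin in their interiors. On $\prod_i\mathcal C_{f,i}$, a block-diagonal linear law $\pi_f$ satisfies the input constraints, keeps this set invariant, and decreases $X^\top PX$ by at least $l(X,\pi_f(X))$.

This assumption holds throughout. Let $\mathcal X$ be the feasible set, $z^*(X)$ the optimal plan, and $V(X)=f(z^*(X))$. Near the origin no constraint is active, so $z^*(X)=ZX$ for a matrix $Z$. Its block $Z_{vj}$ maps $x_j$ to the plan of agent $v$. By compactness, $\|z^*(X)\|\le c\|X\|$ on $\mathcal X$. We do not need $z^*$ to be Lipschitz.

For an infinite trajectory $w=(X_t,U_t)_{t\ge0}$, put $|w|^2=\sum_t l(X_t,U_t)$. Note that $|w_S|\le c|w|$. Let $\mathcal W(X)$ be the set of finite-norm trajectories from $X$, ignoring the constraints, and let
$$\psi(X)=\min_{w\in\mathcal W(X)}|w|.$$
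This is a norm. Its constrained counterpart $\psi_c$ equals $\psi$ near the origin and satisfies $\psi\le\psi_c\le\sqrt V$ on $\mathcal X$.

Controllability gives a block-diagonal linear *deadbeat map* $X\mapsto DX\in\mathcal W(X)$, under which each agent steers itself to zero in a fixed number of steps.

### B. Controllers and Guarantees

Agent $i$ measures $x_{j,t}$ exactly for $j$ in a set $\mathcal O_i\ni i$. *Neighbour sensing*, used in [1], takes $\mathcal O_i$ to be $i$ and its neighbours. *Own-state sensing* takes $\mathcal O_i=\{i\}$. We assume $\mathcal O_i\neq\mathcal M$ for some $i$.

Agent $i$ also receives an estimate $\hat X_{i,t}$ that is exact on $\mathcal O_i$ and satisfies $\|\hat X_{i,t}-X_t\|\le e$. The bound $e>0$ is fixed.

A *controller of rate $T$* communicates in finitely many rounds per time step. Message lengths are fixed in advance and total at most $T$ bits per step in each direction of each link. Messages, plans and inputs are arbitrary functions of an agent's history. A *randomized* controller may also use a shared random seed. The constraints must hold for every seed.

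We study two guarantees, each required for all $X_0\in\mathcal X$ and all admissible estimates. In the first, the agents apply the first inputs of their parts of a feasible plan $z_t$ with
$$\|z_t-z^*(X_t)\|\le\varepsilon\|X_t\|+\gamma e\qquad\text{for all }t.\tag{1}$$
This is the static counterpart of the sub-optimality estimate in [1, Prop. 4]. In the second, the closed-loop trajectory satisfies
$$|w|\le r\,\psi_c(X_0)+\gamma e.\tag{2}$$

Let $\gamma_{\rm det}(T,r)$ be the infimum of $\gamma$ in (2) over deterministic controllers. For fixed $p\in(0,1)$, let $\gamma_p(T,r)$ be the infimum over randomized controllers that satisfy (2) with probability at least $p$. Clearly $\gamma_p\le\gamma_{\rm det}$.

**Remark 1.** The off-line stage of [1] gives $X_0$ to every agent. We exclude this, because each agent could then simulate the centralized loop without communicating. Our $X_0$ models the state just after an unannounced disturbance.

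### C. Cut Numbers

For nonempty $S\subseteq\mathcal M$, form a network with a source, nodes $(i,t)$ for $t\ge0$, and these arcs:

- unit arcs $(i,t)\to(j,t)$ in both directions of each link;
- infinite arcs $(j,t)\to(i,t+1)$ for $j\in\mathcal O_i$;
- infinite arcs from the source to $(i,0)$ whenever $\mathcal O_i\cap S\ne\emptyset$.

Let $\mu(S;v,t)$ be the maximum flow to $(v,t)$. It is nondecreasing in $S$ and $t$, and infinite for $v\in S$. Each time layer supplies a path, so $\mu(S;v,t)\ge t+1$. Define
$$\lambda:=\min_{j,v}\mu(\{j\};v,0)<\infty.\tag{3}$$
Under own-state sensing, $\lambda$ is the edge connectivity of the graph, and $\mu(S;v,t)$ is finite for $v\notin S$.

## IV. Agreeing on a Quantization Interval

### A. A Bound on the Number of Usable Scales

Call a run *blind* if the estimates supplied are $\hat X_{i,t}=(X_t)_{\mathcal O_i}$. These estimates are admissible whenever $\|X_t\|\le e$.

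**Proposition 1.** *Let $X\neq0$, $b\ge1$, $\sigma\in(0,1)$, $p\in(0,1]$ and $s_0,s_1>0$. Put $F=\{(v,t):\mu(\operatorname{supp}X;v,t)\le b\}$. Let $y_{v,t}$ be any vector computed by agent $v$ at step $t$ under a controller of rate $T$. Suppose that for each $s\in[s_1,s_0]$, with probability at least $p$, the blind run from $sX$ satisfies*
$$\sigma s\le\|y_{v,t}\|\le s/\sigma\quad\text{for some }(v,t)\in F.\tag{4}$$
*Then $s_1\ge s_0E(bT+c)$, where $c$ depends only on $M,b,\sigma,p$.*

*Proof.* Fix the seed and $(v,t)\in F$. Let $W$ be the sink side of a minimum cut. At most $b$ unit arcs enter $W$, and no infinite arc does. We claim that, for $(i,\tau)\in W$, the history of agent $i$ through step $\tau$ is determined by the bits on the entering arcs.

If $(i,0)\in W$, agent $i$ initially measures only zeros. If $(i,\tau+1)\in W$, then $(j,\tau)\in W$ for all $j\in\mathcal O_i$. By induction, $x_{j,\tau}$ and $u_{j,\tau}$ are determined, and hence so are the new measurements of agent $i$. Within a step, each message comes from $W$ or over an entering arc. Induction over the rounds completes the claim.

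Thus $y_{v,t}$ takes at most $2^{bT}$ values as $s$ varies. Also $|F|\le Mb$, since $\mu\ge t+1$. For $s=s_0\sigma^{3m}$, $m=0,1,\dots$, the ranges in (4) are disjoint. For each seed, (4) therefore holds for at most $Mb\,2^{bT}$ of these scales. Taking expectations gives
$$p\,\frac{\log(s_0/s_1)}{3\log(1/\sigma)}\le Mb\,2^{bT}.\qquad\blacksquare$$

### B. A Common Interval

**Lemma 2.** *Fix $b\ge1$, $2^n>Mb$ and $K>M$. Suppose all agents know $S$, and at $t=0$ every agent that measures a member of $S$ knows the same string of $b(K-M)n$ bits. Using $K$ rounds of $n$ bits per step, each agent $v$ can learn the string before choosing $u_{v,t}$, for the first $t$ with $\mu(S;v,t)\ge b$. Delivery at $t=0$ uses only the links. Later delivery may add a perturbation of arbitrarily small norm to the trajectory.*

*Proof.* Take as sinks the pairs $(v,t)$ with $t\le b-1$ and $\mu(S;v,t)\ge b$. Split every time layer into $K$ rounds, with infinite arcs for an agent's memory. The resulting network is acyclic.

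In the original network, each sink has $b$ simple paths that share no unit arc. Each uses fewer than $M$ unit arcs per layer. For each offset $o=0,\dots,K-M-1$, schedule a path's $h$-th unit arc in a layer in round $o+h$. No arc is used twice in one round, so the flow is at least $b(K-M)$. Replace infinite arcs by that many parallel arcs, and apply Lemma 1 over the field with $2^n$ elements.

It remains to realize the arcs $(j,t)\to(i,t+1)$ with $i\ne j$. Agent $j$ encodes all its outgoing symbols as one integer $m$. It uses a fixed state coordinate whose row of $B_j$ is nonzero, and perturbs its input so that this coordinate lands in $m\sqrt2+\mathbb Q$. These sets are disjoint and dense. Hence the observers recover $m$, and the perturbation can be arbitrarily small. Agent $j$ then cancels its effect by superposing a deadbeat response. ∎

**Proposition 2.** *Let $\eta>0$. For all large $T$ there are an integer $L\ge\lambda T-c\sqrt T$ and a deterministic one-step protocol of rate at most $T-\sqrt T$ with the following property. If $E(L)<\max_i\|x_i\|\le1$, all agents obtain the same $\check X$ with $\|X-\check X\|\le\eta\|X\|$.*

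*Proof.* Let $a_i=\min\{\lfloor-\log\|x_i\|\rfloor,\,2^L-1\}$. The agents compute $a=\min_ia_i$ in $G=\lceil\sqrt T\rceil$ blocks of $\lambda(K-M)n$ bits, most significant block first. Here $n$ is a constant with $2^n>M\lambda$.

Initially every agent is a candidate. The first candidate $j$ sends its current block to everyone by Lemma 2 with $S=\{j\}$ and $b=\lambda$. This is possible because each agent that measures $x_j$ knows $a_j$. Every candidate then broadcasts whether its own block is smaller, equal or larger.

- If some blocks are smaller, only their owners remain candidates, and the block is repeated.
- Otherwise the block is accepted, and the owners of larger blocks drop out.

A minimizer never drops out, so the accepted blocks form $a$. Each repetition removes a candidate, so $G+M$ attempts suffice. An attempt costs $Kn+c$ bits. The largest $K$ with $(G+M)(Kn+c)\le T-2\sqrt T$ gives
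$$L=G\lambda(K-M)n\ge\lambda T-c\sqrt T.$$

Now $2^{-a-1}<\max_i\|x_i\|\le2^{-a}$. Each agent broadcasts the point $\xi_i$ nearest to $2^ax_i$ in a fixed $\eta/(2\sqrt M)$-net of the unit ball. This costs $O(1)$ bits, and $\check X=2^{-a}\xi$ has the required accuracy. ∎

### C. Protocols with a Constant Number of Bits

The next lemma makes the quantized values public and leaves the intervals private.

**Lemma 3.** *Let $\eta\in(0,1)$. There is an integer $\Pi$ such that, with $O(1)$ bits, all agents can obtain the same $\xi$ with $\|\xi_i\|\le1$ and $\operatorname{supp}\xi=\operatorname{supp}X$. Each $i\in\operatorname{supp}X$ also obtains an interval $C_i=2^{-k_i}$, with $k_i\in\mathbb Z$ determined by $x_i$ and the broadcasts, such that*
$$\|x_i\|\le C_i\le2^\Pi\|x_i\|,\qquad\|x_i-C_i\xi_i\|\le\eta\|x_i\|,\tag{5}$$
$$C_i<C_j\ \Longrightarrow\ \|x_i\|\le\eta\|x_j\|.\tag{6}$$

*Proof.* Choose an integer $g$ with $2^{-g}\le\eta$, and put $\Pi=(M+1)g$. Each agent broadcasts whether $x_i=0$ and, if not, the residue of $a_i=\lfloor-\log\|x_i\|\rfloor$ modulo $\Pi$.

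Split the residues into $M+1$ consecutive groups of length $g$. Some group is unoccupied. Let $d$ be the first residue of the first such group. Let $k_i$ be the largest integer with $k_i\le a_i$ and $k_i\equiv d\pmod\Pi$. Then $g\le a_i-k_i\le\Pi-1$, which gives the first part of (5).

If $k_i>k_j$, then $a_i\ge k_j+\Pi+g\ge a_j+1+g$, which gives (6). Finally, each agent broadcasts the point $\xi_i$ nearest to $x_i/C_i$ in an $\eta2^{-\Pi}$-net of the unit ball. ∎

Suppose $X\neq0$, and let $S$ be the set of agents with the largest interval $C$. By (5) and (6),
$$\|X-C\xi_S\|\le\sqrt M\,\eta\|X\|.\tag{7}$$

**Lemma 4.** *Let $\delta,\varepsilon>0$ and $r>1$. For $X\in\mathcal X$ with $\|X\|\ge\delta$, a deterministic one-step protocol with $O(1)$ bits lets the agents choose either*

*(a) a feasible plan with $\|z-z^*(X)\|\le\varepsilon\|X\|$, or*

*(b) a trajectory that satisfies the constraints and has $|w|\le r\psi_c(X)$.*

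*Proof.* Suppose each agent has a nonempty private set of choices in a fixed finite-dimensional box, and the objective is a known continuous function. Partition the boxes into small cells. Each agent broadcasts which cells meet its set. All select the combination of such cells whose centres have the least objective, and each picks a choice in its cell. By uniform continuity, this comes within any fixed tolerance of the infimum.

For (a), apply this to $f$. Optimality over a convex set gives $f(z)-f(z^*)\ge\|z-z^*\|^2/c$.

For (b), recall that $\psi_c$ is bounded on $\mathcal X$. Among the first $m$ states of a nearly optimal trajectory, one has norm at most $c/\sqrt m$. For large $m$, switching to deadbeat control there respects the constraints and adds at most $c/\sqrt m$ to the norm. So it suffices to apply the protocol to trajectories that vanish after a fixed time. Since $\psi_c(X)\ge\delta/c$, a small additive error gives the factor $r$. ∎

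## V. Limits on the Estimation-Error Gain

The proofs of Theorems 1–3 are in the Appendix.

### A. Accuracy of the Plans

Let $\Phi$ be the block-diagonal map from a state to its zero-input plan. Unused message slots are filled with zeros.

> **Algorithm 1: DMPC with an agreed quantization interval**
>
> **Off-line stage**
>
> 1. Choose small $\eta,\delta>0$. Take $L$ from Proposition 2 and set $\theta=E(L)$.
>
> **On-line stage, at each $t$**
>
> 2. Each agent broadcasts whether $\|x_{i,t}\|>\delta$ and whether $x_{i,t}^\top P_ix_{i,t}>\|P\|\theta^2$.
> 3. If the first test holds for some agent, obtain $z_t$ from Lemma 4(a).
> 4. Otherwise, if the second holds for some agent, obtain $\check X$ from Proposition 2 and set $z_t=Z\check X+\Phi(X_t-\check X)$.
> 5. Otherwise, let $z_t$ be the plan generated by $\pi_f$.
> 6. Apply the first input of $z_t$.

**Theorem 1.** *Consider any sensing sets $\mathcal O_i$.*

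*(i) For every $\varepsilon>0$, suitable $\eta,\delta$ and all large $T$, Algorithm 1 has rate $T$, is recursively feasible, and is exponentially stabilizing on $\mathcal X$. It satisfies (1) with $\gamma\le E(\lambda T-c\sqrt T)$.*

*(ii) Suppose $\varepsilon<\|Z_{vj}\|$ for some pair $(j,v)$ attaining (3). Then every deterministic controller of rate $T$ that satisfies (1) has $\gamma\ge E(\lambda T+c)$.*

Under the condition in (ii), no finite rate removes $e$ from (1). The minimum rate for a prescribed gain is $(1+o(1))\lambda^{-1}\log\log(1/\gamma)$ as $\gamma\to0$.

### B. Closed-Loop Cost

Guarantee (2) lets an agent wait while bits accumulate. The cost of waiting is measured by
$$\psi_b(X):=\min\{|w|:\ w\in\mathcal W(X),\ u_{v,t}=0\text{ whenever }\mu(\operatorname{supp}X;v,t)\le b\},$$
$$r_b:=\sup_{X\ne0}\frac{\psi_b(X)}{\psi(X)}.$$
The trajectory $DX$ is always allowed here. Hence $1=r_0\le r_1\le\cdots$, and $r_\infty:=\sup_br_b$ is finite.

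**Theorem 2.** *Consider any sensing sets. Let $r>1$, $p\in(0,1)$, and let $b\ge1$ be an integer.*

*(i) If $r<r_b$, then $\gamma_p(T,r)\ge E(bT+c)$ for all $T$.*

*(ii) If $r>r_{b-1}$, then $\gamma_p(T,r)\le E(bT-c\log^2T)$ for all large $T$.*

*(iii) For all large $T$, $\gamma_{\rm det}(T,r)\le E(\lambda T-c\sqrt T)$.*

*In particular, with $\log\log(1/0)=\infty$,*
$$\lim_{T\to\infty}\frac{\log\log(1/\gamma_p(T,r))}{T}=\begin{cases}b,&r_{b-1}<r<r_b,\\ \infty,&r>r_\infty.\end{cases}$$

**Remark 2.** We always have $r_{\lambda-1}=1$. If the LQR gain has a nonzero $(v,j)$ block for a pair attaining (3), then $r_\lambda>1$, because the optimal trajectory is unique. For $1<r<r_\lambda$, parts (i) and (iii) show that the deterministic exponent is also $\lambda$.

### C. When the Gain Can Be Zero

Define
$$r_{\rm det}:=\inf\big\{r:\ \forall X\ \exists w\in\mathcal W(X)\ \ \forall S\subseteq\mathcal M,\ \ |w_S|\le r\,\psi(X_S)\big\}.\tag{8}$$
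The choice $w=DX$ shows that $r_{\rm det}$ is finite. In (8), one trajectory must remain good whichever subset of the agents turns out to have the dominant scale.

**Theorem 3.** *Assume own-state sensing, and let $p\in(0,1)$.*

*(i) If $r>r_{\rm det}$, a deterministic controller of finite rate satisfies (2) with $\gamma=0$. If $1<r<r_{\rm det}$, then $\gamma_{\rm det}(T,r)\ge E(cT)$ for all $T\geq1$, and $\log\log(1/\gamma_{\rm det}(T,r))=\Theta(T)$.*

*(ii) If $r>r_\infty$, a randomized controller of finite rate satisfies (2) with $\gamma=0$ and probability at least $p$. If $1<r<r_\infty$, then $\gamma_p(T,r)>0$ for all $T$.*

**Remark 3.** Our constructions never use the estimates, while the lower bounds allow them. Thus the estimates do not change these exponents or thresholds. The constructions are meant to show tightness, and their constant overheads can be very large. Those for (2) follow an infinite-horizon plan. Theorem 2(ii) also relies on exact measurements when it signals through the plant.

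## VI. Formation Control Example

Consider integrators $x_{i,t+1}=x_{i,t}+u_{i,t}$ with all constraint sets equal to $[-1,1]$ and
$$l(X,U)=q\|X\|^2+\omega\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2+\|U\|^2,\qquad q,\omega>0.$$
Assumption 1 holds with $\pi_f(X)=-X$ and $P=(\|Q\|+1)I$.

For $N\ge2$, the Hessian of $f$ in $X(1),\dots,X(N)$ is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive, so every $Z_{vj}$ is nonzero. Thus Theorem 1 is tight for small $\varepsilon$ on every connected graph. With neighbour sensing, $\lambda=1$ on the five-vehicle tree of [1], and $\lambda=2$ on a ring of at least four vehicles.

Now take two vehicles with own-state sensing. Put $\varphi(\kappa)=\kappa^2/(1-\kappa)$ for $\kappa\in(0,1)$. A scalar integrator with state weight $\varphi(\kappa)$ has optimal gain $\kappa$ and optimal cost $x^2\kappa/(1-\kappa)$. Using the gain $\kappa'$ instead multiplies this cost by
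$$1+\frac{(\kappa'-\kappa)^2}{\kappa\kappa'(2-\kappa')}.\tag{9}$$
The sum and difference modes have optimal gains $\kappa_s,\kappa_d$, given by $\varphi(\kappa_s)=q$ and $\varphi(\kappa_d)=q+2\omega$. Let $\bar\kappa=\sqrt{\kappa_s\kappa_d}$.

**Proposition 3.** *For this two-vehicle problem,*
$$r_{\rm det}^2=1+\frac{(\sqrt{\kappa_d}-\sqrt{\kappa_s})^2}{\bar\kappa(2-\bar\kappa)},$$
*and the law $u_i=-\bar\kappa x_i$ attains this ratio with $T=0$ and $\gamma=0$.*

*Proof.* Call the right-hand side $\varrho$, and let $\bar w(X)$ be the trajectory of this law. It satisfies the constraints. By (9), both modes have cost ratio $\varrho$, so $|\bar w(X)|^2=\varrho\,\psi(X)^2$ for all $X$. Since $\bar w(X)_S=\bar w(X_S)$, we get $r_{\rm det}^2\le\varrho$.

The function $\varphi$ is increasing and convex, so $\varphi(\bar\kappa)=\alpha q+(1-\alpha)(q+\omega)$ for some $\alpha\in[0,1]$. For $X=(1,1)$ and any $w\in\mathcal W(X)$, dropping the coupling term in $|w|^2$ gives
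$$\alpha|w|^2+(1-\alpha)\big(|w_{\{1\}}|^2+|w_{\{2\}}|^2\big)\ge\sum_{i,t}\big(\varphi(\bar\kappa)x_{i,t}^2+u_{i,t}^2\big).$$
The trajectory $\bar w(X)$ minimizes the right side and gives equality. So it also minimizes the left side. Its three ratios $|\bar w_S|^2/\psi(X_S)^2$ all equal $\varrho$. Hence no $w$ makes all three smaller than $\varrho$. ∎

Here $\mu(\{1\};2,t)=t+1$, so $\psi_b((1,0))$ keeps vehicle 2 at rest for $b$ steps. Dynamic programming gives $r_b^2=h_b/h_0$, where
$$h_0=\frac12\Big(\frac{\kappa_s}{1-\kappa_s}+\frac{\kappa_d}{1-\kappa_d}\Big),\qquad h_{b+1}=q+\omega+\frac{h_b}{1+h_b}.$$
By induction $h_b\le\kappa_d/(1-\kappa_d)$, so $r_\infty^2<2$. In contrast, $r_{\rm det}\to\infty$ as $q\to0$ with $\omega$ fixed.

For $\kappa_s=0.01$ and $\kappa_d=0.25$, the values are:

| $r_1^2$ | $r_2^2$ | $r_3^2$ | $r_\infty^2$ | $r_{\rm det}^2$ |
|---|---|---|---|---|
| 1.096 | 1.166 | 1.214 | 1.317 | 2.641 |

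Allowing 5% extra cost gives the optimal gain $E((1+o(1))T)$. Allowing 15% doubles the exponent for randomized controllers. A deterministic controller with $\gamma=0$ must accept 164% extra cost in the worst case, at every finite data rate.

## VII. Conclusions

For near-optimal DMPC with an unshared initial state, the gain on the estimation error can be made doubly exponentially small in the data rate. Under the stated coupling conditions it cannot be made smaller, and cuts of the network determine the exponent. Three questions remain open: the exact deterministic exponent for $r>r_\lambda$, the deterministic zero-gain threshold under neighbour sensing, and the behaviour exactly at the thresholds.

## Appendix

### A. Proof of Theorem 1

(i) We may assume that $\varepsilon$ is small. Step 3 gives a feasible plan with error at most $\varepsilon\|X_t\|$.

In Step 4, $\theta<\max_i\|x_{i,t}\|\le\delta$, so Proposition 2 applies. Each agent can compute its part of $z_t$, which starts at $X_t$ and obeys the dynamics. For small $\delta$, this plan is feasible and $z^*(X_t)=ZX_t$. For small $\eta$,
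$$\|z_t-z^*(X_t)\|=\|(\Phi-Z)(X_t-\check X)\|\le c\eta\|X_t\|\le\varepsilon\|X_t\|.$$

For large $T$, Step 5 is used exactly on $\Omega=\{X:x_i^\top P_ix_i\le\|P\|\theta^2\ \forall i\}$, which lies in the terminal set. There the plan is feasible and its error is at most $c\theta$. So (1) holds with $\gamma=c\theta/e\le E(L-1)$ for large $T$. The rate is at most $T-\sqrt T+O(1)\le T$.

Shifting a feasible plan and appending $\pi_f$ proves recursive feasibility. Outside $\Omega$, it also gives
$$V(X_{t+1})\le f(z_t)-l(X_t,U_t)\le V(X_t)+c\varepsilon\|X_t\|^2-X_t^\top QX_t.$$
Since $V$ has quadratic upper and lower bounds, it decays geometrically there for small $\varepsilon$. Applying Assumption 1 to each $X_{\{i\}}$ shows that $\Omega$ is invariant under $\pi_f$. Inside $\Omega$, $X^\top PX$ decays geometrically. Together these give exponential stability.

(ii) Put $\zeta=\|Z_{vj}\|$. Choose a unit vector $X$ supported on $j$ with $\|Z_{vj}x_j\|=\zeta$. Choose $s_0\le e$ such that $z^*(sX)=sZX$ for $0<s\le s_0$. Blind estimates are admissible at $t=0$, so (1) gives
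$$(\zeta-\varepsilon)s-\gamma e\le\|z_{v,0}\|\le(\zeta+\varepsilon)s+\gamma e.$$
Increasing $\gamma$ preserves the guarantee, so it suffices to treat $\gamma>0$. Apply Proposition 1 to the local plans, with $b=\lambda$, $p=1$ and $s_1=2\gamma e/(\zeta-\varepsilon)$. ∎

### B. Proof of Theorem 2

(i) Again let $\gamma>0$. Choose $X$ with $2\Delta:=\psi_b(X)-r\psi(X)>0$, and let $F$ be as in Proposition 1.

Given $w\in\mathcal W(X)$, form a trajectory from the origin as follows. It applies the inputs of $w$ on $F$, zero at all other pairs with $t<b$, and deadbeat control from time $b$. Subtracting it from $w$ shows that
$$\psi_b(X)\le|w|+c\max_{(v,t)\in F}\|u_{v,t}\|.\tag{10}$$

Supply blind estimates when $\|X_t\|\le e$, and exact estimates otherwise. Take $s_0$ small and $\gamma e/\Delta\le s\le s_0$. With probability at least $p$, the run from $sX$ satisfies
$$|w|\le s\,(r\psi(X)+\Delta).$$
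For small $s_0$, this forces $\|X_t\|\le e$ for all $t$, so the run is blind. Applying (10) to $w/s$ gives $s\Delta/c\le\max_F\|u_{v,t}\|\le cs$. Proposition 1, with $y_{v,t}=u_{v,t}$ and $s_1=\gamma e/\Delta$, proves (i).

(ii) Choose $\eta$ small and take $\Pi$ from Lemma 3. Then choose a large integer $k_0\ge0$ and set $\delta=2^{-k_0-\Pi}$. The agents broadcast whether $\|x_{i,0}\|>\delta$. If this holds for some agent, they use Lemma 4(b).

Otherwise, let $L=b(K-M)n$, with $n$ a constant as in Lemma 2 and $K$ chosen below. Put $\theta=E(L)$. Obtain $X$ from $X_0$ by zeroing the blocks of norm at most $\theta$. The agents superpose $D(X_0-X)$, of norm at most $c\theta$, on a trajectory $w$ from $X$. If $X=0$, take $w=0$.

If $X\ne0$, apply Lemma 3. By (5), $k_0\le k_i<2^L$. The agents find the set $S$ of minimizers of $k_i$ by successive pairwise comparisons. Each comparison locates the first differing bit by binary search over prefixes. Each prefix test broadcasts $2\lceil\log L\rceil$ shared random parities and errs with probability at most $L^{-2}$. In total this costs $O(\log^2L)$ bits and fails with probability $O(L^{-2}\log L)$.

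Suppose no test fails, and let $k$ be the minimum. Every agent that measures a member of $S$ knows $k$. Send the $L$-bit number $k-k_0$ by Lemma 2, with a perturbation of norm at most $\theta$. Let $\hat w$ attain $\psi_{b-1}(\xi_S)$, and use
$$w=2^{-k}\hat w+D(X-2^{-k}\xi_S).$$
An agent $v\notin S$ needs $k$ only when its input in $\hat w$ is nonzero. This requires $\mu(S;v,t)\ge b$, and by then it knows $k$. By (7),
$$|w|\le r_{b-1}\psi(2^{-k}\xi_S)+c\eta\|X\|\le(r_{b-1}+c\eta)\psi(X).$$
For small $\eta$, the actual trajectory therefore has norm at most $r\psi(X_0)+c\theta$.

Even if a test fails, all agents hold the same nonempty $S$, and each uses one exponent that is at least $k_0$. Each local trajectory thus has norm at most $c(2^{-k_0}+\theta)$, with $c$ independent of $k_0$. So the constraints hold for every seed when $k_0$ and $T$ are large.

Taking the largest $K$ with $Kn\le T-c\log^2T$ gives rate $T$ and $L\ge bT-O(\log^2T)$. For large $T$, the failure probability is below $1-p$ and $c\theta/e\le E(L-1)$.

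(iii) Take $L$ from Proposition 2, $\theta=E(L)$, and $\delta$ small. Use Lemma 4(b) if $\max_i\|x_{i,0}\|>\delta$, and $DX_0$ if this maximum is at most $\theta$. In between, obtain $\check X$ from Proposition 2 and follow the LQR trajectory from $\check X$ plus $D(X_0-\check X)$. Its norm is at most $(1+c\eta)\psi(X_0)$, and it satisfies the constraints for small $\delta$. Thus (2) holds with $\gamma=c\theta/e$. ∎

### C. Proof of Theorem 3

*Lower bounds.* The lower bound in (ii) follows from Theorem 2(i).

For (i), let $1<r<r_{\rm det}$, and choose $X$ for which no trajectory satisfies all the inequalities in (8). Write $|\cdot|_m$ for the norm truncated to $t<m$. There is an $m$ such that every trajectory $w$ from $X$ satisfies
$$|w_S|_m>r\psi(X_S)+1/m\quad\text{for some }S.\tag{11}$$
Otherwise, choose a counterexample for each $m$. The case $S=\mathcal M$ bounds their first $m$ inputs uniformly. A diagonal subsequence then converges coordinatewise to a trajectory that satisfies all the inequalities in (8), a contradiction.

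The first $m$ steps admit at most $H=2^{2|\mathcal E|mT}$ message transcripts. Take small constants $s_0,\sigma>0$, and suppose a deterministic controller has $\gamma e\le s_0\sigma^H$. Use the estimates from the proof of Theorem 2(i). For small $s_0$, (2) forces every run from a state of norm at most $s_0\|X\|$ to be blind.

Among the scales $s_0\sigma^h$, $h=0,\dots,H$, two scales $s>s'$ give the same transcript. Write $sw$ and $s'w'$ for the runs from $sX$ and $s'X$. Since $\gamma e\le s'$, we have $|w'|\le r\psi(X)+1$.

In a blind run with own-state sensing, an agent's behaviour depends only on its initial state and the bits it receives. By induction over the rounds, the run from $sX_S+s'X_{\mathcal M\setminus S}$ has the same transcript, for every $S$. For $m$ steps it therefore equals $sw_S+s'w'_{\mathcal M\setminus S}$. By (2),
$$|sw_S+s'w'_{\mathcal M\setminus S}|_m\le r\,\psi(sX_S+s'X_{\mathcal M\setminus S})+\gamma e.$$
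Divide by $s$ and use $\gamma e\le s'\le\sigma s$. This gives $|w_S|_m\le r\psi(X_S)+c\sigma$ for all $S$, which contradicts (11) for small $\sigma$.

Hence $\gamma>s_0\sigma^H/e\ge E(cT)$. Together with Theorem 2(iii), this gives the order $\Theta(T)$.

*Constructions.* Use Lemma 4(b) if some $\|x_{i,0}\|>\delta$. Otherwise apply Lemma 3 to $X=X_0$. Call a maximal set of agents with equal intervals a *level*. Suppose the agents share a trajectory $\hat w\in\mathcal W(\xi)$ that vanishes outside $\operatorname{supp}\xi$ and, for a fixed $r'<r$, satisfies
$$|\hat w_S|\le r'\psi(\xi_S)\quad\text{for every level }S.\tag{12}$$

Each $i\in\operatorname{supp}X$ follows $w_i=C_i\hat w_i+D_i(x_i-C_i\xi_i)$, and the other agents stay at rest. By (5), $|w_S|\le(r'+c\eta)\psi(X_S)$ for every level. By (6), every level except the highest has $\|X_S\|\le c\eta\|X\|$. Summing over the levels gives
$$|w|\le(r'+c\eta)\psi(X)\le r\psi(X)$$
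for small $\eta$. It remains to arrange (12).

For (i), take $r'\in(r_{\rm det},r)$. Definition (8) supplies a trajectory $\hat w$, depending only on $\xi$, that satisfies (12) for all subsets. The singleton subsets show that it vanishes outside $\operatorname{supp}\xi$.

For (ii), take $r'=r_\infty$. Every $Y\ne0$ has a trajectory of norm at most $r_\infty\psi(Y)$ that vanishes outside $\operatorname{supp}Y$. To see this, take a coordinatewise limit of a subsequence of the minimizers for $\psi_b(Y)$. Fatou's lemma gives the norm bound. The inputs outside the support vanish because their cut numbers are finite.

The agents in $\operatorname{supp}X$ now broadcast the value at $k_i$ of a shared uniformly random function from $\mathbb Z$ to a set of $\lceil M^2/(1-p)\rceil$ labels. For each group $S$ with equal labels, take the trajectory above with $Y=\xi_S$, and let $\hat w$ be the sum. With probability at least $p$, the groups are exactly the levels, and (12) holds.

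In both cases $|\hat w|\le c$ for every seed, and $C_i\le2^\Pi\delta$. The constraints therefore always hold when $\delta$ is small. The number of bits is bounded independently of $X_0$. ∎

## References

[1] Y. Yang, Y. Wang, C. Manzie, and Y. Pu, "Real-time distributed model predictive control with limited communication data rates," arXiv:2208.12531.

[2] Y. Pu, M. N. Zeilinger, and C. N. Jones, "Quantization design for distributed optimization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[4] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[5] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[6] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

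[7] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Syst. Control Lett.*, vol. 55, 2006.

[8] V. Malik, V. Kostina, and B. Hassibi, "Rate-cost trade-offs in $H_\infty$ control with initial state uncertainty," arXiv:2609.21270, 2026.

[9] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[10] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[12] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.
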